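# Self-Certification: Bounding the Error of Causal Discovery without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery algorithm is self-compatible if its outputs on different subsets of variables fit together. Self-compatibility can be checked without ground truth, but so far it has only been known to be necessary for correctness. We prove that on sparse random graphs it is also *sufficient*, provided that the output fits the conditional independences of the data. Precisely, for *every* algorithm that returns acyclic directed mixed graphs, the structural Hamming distance per node to the true graph is, with high probability, bounded by a power of the sum of the incompatibility score and an observational misfit. The constants do not depend on the number of variables, the sample size, the causal mechanisms or the algorithm. The bound covers hidden confounders and edges that conditional independences cannot orient. For Erdős–Rényi graphs and their inhomogeneous versions, we show that the optimal exponent is $1/2$. As a consequence, one can consistently select among causal discovery algorithms without knowing whose assumptions hold.

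## 1 INTRODUCTION

Conditional independences determine a causal graph only up to Markov equivalence (Verma and Pearl, 1990). Algorithms that go further rely on additional assumptions, such as linearity with non-Gaussian noise (Shimizu et al., 2006). There is no agreed way to choose among such assumptions (Kugler et al., 2026), and ground truth for checking the result is rarely available.

Faller et al. (2024) proposed to rerun an algorithm on subsets of the variables and to compare the results with its output on all variables. In their simulations on Erdős–Rényi graphs, the resulting *incompatibility score* correlates with the structural Hamming distance (SHD) to the truth. Their theory, however, only concerns falsification. They doubt that a good score can guarantee good performance without further assumptions, and they leave open how many distributions admit falsification and which scores are good enough.

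In this paper we show that such a guarantee exists, and that it needs no assumption on the algorithm or on the functional form of the mechanisms. Besides faithfulness, it suffices that the causal graph is sparse and random and that variables are hidden at random. The reason is that *an effect that is left out of a dataset leaves no trace in it*. A run on a subset therefore cannot know which of its mistakes the held-out variables will expose.

**Our contributions.**

- We bound the SHD of every algorithm by a power of its incompatibility plus its observational misfit (Theorem 1). The bound holds for the single dataset at hand, with high probability.
- For graphs with independent edges we show that the optimal exponent is $1/2$ (Theorems 2 and 3).
- We prove that accurate algorithms obtain good scores (Theorem 4). Together, these results give consistent model selection without ground truth (Corollary 1).

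### 1.1 Motivational Example

Suppose the truth is $X\to Y$ and an algorithm reports $Y\to X$. No independence test on $\{X,Y\}$ reveals this. Now let $X$ have a second effect $Y'$, whose mechanism is drawn independently in the same way. The run on $\{X,Y\}$ sees the same data whether or not $Y'$ exists, and likewise for the run on $\{X,Y'\}$. If each run errs with probability $t$, then both err with probability at least $t^2$.

In that case, any joint graph that is compatible with both runs has paths into $X$ from $Y$ and from $Y'$. It predicts that $Y$ and $Y'$ are dependent given $X$, which is false. So we observe either an incompatibility or a wrong independence statement. This suggests that the error is at most the square root of what can be observed.

A proof has to overcome three difficulties. We have one dataset rather than an average over datasets. Many effects have descendants of their own, which do reveal their existence. Finally, some variables are hidden from every run.

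## 2 CERTIFYING CAUSAL GRAPHS

**Notation.** We write $[n]=\{1,\dots,n\}$ and identify variables with their indices. A *trek* is a path without colliders. For an acyclic directed mixed graph (ADMG) $H$ and a node set $T$, the *latent projection* $L(H,T)$ has an edge between $x,y\in T$ for each trek between them whose interior avoids $T$. This edge has the same end marks as the trek. For two ADMGs on the same nodes, $\operatorname{SHD}(H,H')$ is the number of node pairs on which their edges differ, and $\Delta(H,H')$ is the set of nodes in such pairs. Standard facts and all proofs are in the appendix.

**Causal models.** We draw a sparse random *backbone* $\Gamma_0$ that determines which variables can influence which. The *past* of a set $T$ is the set of its ancestors in $\Gamma_0$, including $T$. The *history* of $T$ is the subgraph of $\Gamma_0$ induced by its past.

**Assumption 1 (sparse random graph).** Fix $d\ge1$ and $q\in(0,1]$.

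1. The backbone on $[n]$ contains each edge $x\to w$ with $x<w$ independently, with some probability $p_{xw}\le d/n$.
2. In the causal DAG $\Gamma$, the parents of $w$ are a subset of $\operatorname{past}(w)\setminus\{w\}$, chosen by an arbitrary function of the history of $w$.
3. Each variable is measured with probability $q$, independently of everything else.

We call the model *plain* if $\Gamma=\Gamma_0$. Plain models include sparse Erdős–Rényi graphs and block models. In general, $\Gamma$ can be far from tree-like and can contain many cliques and confounded direct effects. We denote the set of measured variables by $V$. The ground truth is $G=L(\Gamma,V)$, and we write $G_T=L(\Gamma,T)$.

**Assumption 2 (effects leave no trace).** The data $\mathbf X_T$ on any set $T$ is a function of $T$, the history of $T$, and an exogenous random element $\xi$ that is independent of $(\Gamma_0,V)$.

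This holds for samples from any structural causal model whose mechanisms are chosen without reference to descendants. The element $\xi$ collects coefficients, functions, noise values and variable names. We place no restriction on these or on the sample size.

**Assumption 3 (faithfulness).** The population distribution is Markovian and faithful to $\Gamma$.

A *causal discovery algorithm* is any map $\mathcal A$ that sends $\mathbf X_T$ to an ADMG $H_T$ on $T$. Random seeds can be included in $\xi$. We write $H=H_V$ for the output that we want to evaluate.

### 2.1 Incompatibility and Misfit

**Definition 1 (incompatibility).** Let $S_1,\dots,S_k$ be independent, uniformly random subsets of $V$. With $D(T):=\Delta(L(H,T),H_T)$, the *incompatibility* is
$$\kappa:=\frac1{kn}\sum_{i\in[k]}|D(S_i)|.$$

The graphical score of Faller et al. (2024) is $\kappa^G=\frac1k\sum_i\operatorname{SHD}(L(H,S_i),H_{S_i})$. Since $\kappa\le2\kappa^G/n$, our upper bounds on the error also hold for their score.

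Incompatibility alone cannot bound the error, as always returning the empty graph gives $\kappa=0$. We therefore also compare $H$ with the observational distribution.

**Definition 2 (misfit).** A statement $x\perp\!\!\!\perp y\mid Z$ about measured variables is *local* if every $z\in Z$ is marginally dependent on $x$ or on $y$. Let $M$ be the set of all $x$ such that $m$-separation in $H$ gives the wrong truth value to some local statement $x\perp\!\!\!\perp y\mid Z$. Let $e(H)$ be the number of marginally independent pairs that are adjacent in $H$. The *misfit* is
$$\mu:=(|M|+e(H))/n.$$

Neither quantity requires ground truth. If $n$ is unknown, one can divide by $|V|$ instead, which only increases them. A graph with the same adjacencies and separations as $G$ has $\mu=0$. The misfit thus cannot see the choice within a Markov equivalence class.

### 2.2 Is Self-Compatibility a Sufficient Condition?

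For $\delta\in(0,1)$ we define the *defect*
$$\varepsilon:=\kappa+\mu+\frac1\delta\Big(\frac1k+\frac1n\Big).$$

**Theorem 1 (self-certification).** *Under Assumptions 1–3 there are $C,\alpha>0$, depending only on $d$ and $q$, such that for every algorithm and all $n,k,\delta$, with probability at least $1-\delta$,*
$$\varepsilon\le1\quad\Longrightarrow\quad\frac{\operatorname{SHD}(H,G)}{n}\le C\varepsilon^\alpha .$$

The algorithm may know the probabilities $p_{xw}$, and it may be designed to obtain a good score with a wrong graph. The proof even allows each run to know the entire history of its input.

**Remark 1.** The theorem quantifies how often errors are falsified. For every $\gamma>0$ there is a threshold $c>0$ such that, for every algorithm, the event $\{\operatorname{SHD}(H,G)\ge\gamma n,\ \kappa+\mu\le c\}$ has probability $O(1/k+1/n)$.

**Remark 2.** Some randomness of the graph is necessary. If $\Gamma$ is a fixed, fully measured matching, then always reporting the reversed matching gives $\kappa=\mu=0$.

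## 3 THE SCORE AS A PROXY FOR SHD

In the plain model, the square root from Section 1.1 is the correct rate.

**Theorem 2 (square-root bound).** *In the plain model, Theorem 1 holds with the bound $C\sqrt\varepsilon\,\log^C(e/\varepsilon)$.*

The main additional step is an identity that transfers errors from arbitrary edges to edges into sinks, at the loss of a constant factor only.

**Theorem 3 (the exponent is optimal).** *Consider the plain model with $q=1$ and $p_{xw}=d/n$. There are $c,C>0$ such that, for all small $t>0$ and all large $n$, there are mechanisms satisfying Assumptions 2 and 3 and an algorithm for which, with probability at least $0.6$,*
$$\mu=0,\qquad\kappa\le Ct^2\log(e/t),\qquad\operatorname{SHD}(H,G)\ge ctn .$$

Hence no exponent above $1/2$ is possible, and the misfit alone does not bound the error.

**Model selection.** A certificate is only useful if accurate algorithms obtain it. Let
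$$\eta:=\frac1n\Big(\operatorname{SHD}(H,G)+\frac1k\sum_{i\in[k]}\operatorname{SHD}(H_{S_i},G_{S_i})\Big)$$
be the total error of the runs.

**Theorem 4 (accurate algorithms pass).** *Under Assumptions 1–3, with probability at least $1-1/n$, we have $\kappa+\mu\le C\eta\log(e/\eta)$ whenever $\eta\le1$. Here $C$ depends only on $d$, and the bound is read as $0$ if $\eta=0$.*

**Corollary 1 (consistent selection).** *Fix $d$, $q$ and a finite list of algorithms, and let $n,k\to\infty$. Select the algorithm with the smallest $\kappa+\mu$. If some algorithm on the list has $\eta\to0$ in probability, then the selected output satisfies $\operatorname{SHD}(H,G)/n\to0$ in probability.*

The other algorithms on the list can be arbitrary, and the user need not know which identifiability assumption is true.

## 4 RELATED WORK

**Compatibility across variable sets.** The framework and the score are due to Faller et al. (2024). They show that algorithms whose assumptions hold are asymptotically self-compatible, and that several algorithms can be falsified on suitable distributions. Schkoda et al. (2024) test predictions for variable pairs that were not used together during learning. Jahn and Janzing (2026) score lists of bivariate statements and prove that true linear statements have a positive expected score under random coefficients. These methods falsify, and a good score remains inconclusive. We know of no earlier upper bound on causal error in terms of such a score.

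**Fit to the observational distribution.** Eulig et al. (2023), Ramsey et al. (2024) and Faltenbacher et al. (2025) compare a graph with the results of independence tests. Our misfit is a quantity of this kind. Such comparisons cannot distinguish Markov equivalent graphs, and equivalence classes of sparse random DAGs are large (Jahn et al., 2025).

**Proof ideas.** Checking a program against itself on random inputs goes back to Blum et al. (1993). The runs on different subsets resemble the non-communicating provers of Ben-Or et al. (1988). Deriving contradictions from several copies of a variable is the idea behind the inflation technique (Wolfe et al., 2019). In our setting the random graph supplies the copies, and they need not be identical.

## 5 CONCLUSION

On sparse random graphs, an algorithm that agrees with itself and with the conditional independences of the data is approximately correct. This includes its claims about confounding and about edges that independences leave unoriented.

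The result has limitations. Our constants grow quickly with $d$, so we obtain rates rather than usable thresholds for small graphs. We do not cover hubs, selection bias or partially oriented outputs. Algorithms that cannot report confounding will usually not obtain a good score. Finally, the misfit refers to population independences and relies on faithfulness, and we have not studied its estimation from finite data.

## References

Ben-Or, M., Goldwasser, S., Kilian, J., and Wigderson, A. (1988). Multi-prover interactive proofs: how to remove intractability assumptions. *STOC*.

Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

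Eulig, E., Mastakouri, A. A., Blöbaum, P., Hardt, M., and Janzing, D. (2023). Toward falsifying causal graphs using a permutation-based test. Preprint.

Faller, P. M., Vankadara, L. C., Mastakouri, A. A., Locatello, F., and Janzing, D. (2024). Self-compatibility: evaluating causal discovery without ground truth. *AISTATS*. arXiv:2307.09552.

Faltenbacher, S., Wahl, J., Herman, R., and Runge, J. (2025). How PC-based methods err. arXiv:2502.14719.

Jahn, E., Eberhardt, F., and Schulman, L. J. (2025). Lower bounds on the size of Markov equivalence classes. arXiv:2506.20933.

Jahn, E. and Janzing, D. (2026). Evaluating bivariate causal statements based on mutual compatibility. *ICML*. arXiv:2606.00278.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8.

Kugler, H., Henckel, L., and Weichwald, S. (2026). Causal discovery needs explicit epistemic standards. arXiv:2611.03166.

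Ramsey, J. D., Andrews, B., and Spirtes, P. (2024). Choosing DAG models using Markov and minimal edge count in the absence of ground truth. arXiv:2409.20187.

Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51.

Schkoda, D., Faller, P. M., Blöbaum, P., and Janzing, D. (2024). Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Wolfe, E., Spekkens, R. W., and Fritz, T. (2019). The inflation technique for causal inference with latent variables. *J. Causal Inference* 7.

---

# Appendix

## A1 FORMAL DEFINITIONS AND TOOLS

The constants $c,C>0$ depend only on $d,q$ and may change from line to line. We assume $n\ge2d$, since smaller $n$ can be absorbed into $C$. Then every product of at most $n$ factors $1-p_{xw}$ is at least $e^{-2d}$. We condition on $\xi$ throughout, so $H_T$ is a function of $T$ and its history. By Assumption 3, independence means $d$-separation in $\Gamma$.

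**Graphical models.** We use the following standard facts (Koster, 2002; Richardson et al., 2023).

- Nodes $x,y\notin Z$ are $m$-connected given $Z$ iff some walk between them has all its colliders in $Z$ and no non-collider in $Z$.
- Every node on an $m$-connecting path between $x$ and $y$ given $Z$ is an ancestor of $\{x,y\}\cup Z$.
- Latent projection preserves $m$-separation, and $L(G,T)=G_T$ for $T\subseteq V$.
- In a DAG, a set of non-descendants of $v$ that contains the parents of $v$ separates $v$ from all its other non-descendants.

We say that an ADMG *opposes* an edge $u\to v$ of $\Gamma$ if it contains $v\to u$ or $u\leftrightarrow v$.

**Variance bounds.** The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states the following. If $f$ is a function of independent variables and $f_i$ does not depend on the $i$-th variable, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

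**Neighbourhoods.** Let $N_r(x)$ be the set of nodes that can be reached from $x$ by concatenating at most $r$ directed paths of $\Gamma_0$, each traversed forwards or backwards. This relation is symmetric, and $N_r(N_s(x))\subseteq N_{r+s}(x)$. Every collider-free walk from $x$ in $\Gamma$ or $G$ stays in $N_2(x)$. So does every trek from $x$ in $H$ if $x\notin M$, since marginal statements are local.

Put $\nu_x=|N_{14}(x)|$. Let $\mathrm{Cyc}$ be the set of all $x$ such that the skeleton of $\Gamma_0$ on $N_5(x)$ is not a tree.

**Lemma 1 (neighbourhoods are small).** *With constants depending only on $d$:*

1. *$\mathbb E\exp(c|N_{28}(x)|)\le C$ for all $x$, and $\mathbb E|\mathrm{Cyc}|\le C$.*
2. *With probability at least $1-1/(10n)$, for all $t>0$, $\epsilon\in(0,1]$, $B\subseteq[n]$ and $j\in\{1,2\}$,*
$$|\{x:\nu_x>t\}|\le Cne^{-ct},\qquad\sum_{x\in B}\nu_x^j\le C|B|\log^j(e/\epsilon)+C\epsilon n.\tag{1}$$

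*Proof.* Split $[n]$ into at most $4d+1$ intervals of length at most $b=\lfloor n/(2d)\rfloor$. Call a backbone edge *short* if it lies within an interval and *long* otherwise. A directed path has at most $4d$ long edges. So $N_{28}(x)$ is contained in the set $B_x$ of nodes reachable from $x$ by an undirected path with at most $112d$ long edges.

Explore $B_x$ in stages, alternately exhausting short edges and following one long edge. Only examine pairs that consist of a discovered and an undiscovered node. Each short-edge cluster is dominated by a branching process with offspring law $\mathrm{Bin}(b,d/n)$, whose mean is at most $1/2$. Its size exceeds $j$ with probability at most $\Pr(\mathrm{Bin}(jb,d/n)\ge j)\le(\sqrt e/2)^j$. The number of long edges found from a node is dominated by $\mathrm{Bin}(n,d/n)$. An independent random sum has an exponential moment if the summands and their number do. As the number of stages is bounded, $\mathbb Ee^{c|B_x|}\le C$.

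The edges found by the exploration form a tree. Given the exploration, an unexamined pair in $B_x$ is an edge with probability at most $d/n$. Thus $\Pr(x\in\mathrm{Cyc})\le(d/n)\,\mathbb E|B_x|^2\le C/n$. This proves part 1.

Let $\Phi=\sum_xe^{c'\nu_x}$ for a small $c'>0$, so that $\mathbb E\Phi\le Cn$. Suppose that adding the edge $y\to z$ changes $N_{14}(x)$. Consider the first and the last use of this edge on a walk from $x$. They show that $x$ and its new neighbourhood lie in $N_{28}(y)\cup N_{28}(z)$, computed without the edge. If this set has size $m$, then $\Phi$ changes by at most $me^{c'm}$, which has a bounded second moment by part 1. The Efron–Stein inequality gives $\operatorname{Var}\Phi\le C\sum_{y<z}p_{yz}\le Cn$.

By Chebyshev's inequality, $\Phi\le Cn$ with probability at least $1-1/(10n)$. This gives the first bound in (1). For the second, split the sum at $t=(2/c')\log(e/\epsilon)$ and use $\nu^j\le C\epsilon e^{c'\nu}$ for $\nu>t$. ∎

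**Lemma 2 (collisions).** *Let $a\ge1$. Suppose that at most $n$ balls independently land in at most one of $n$ bins each, and that each ball lands in each bin with probability at most $a/n$. Let $Y$ be the number of balls that land and $Y_2$ the number of bins with at least two balls. Then*
$$Y\le2e^a\big(\sqrt{n(Y_2+1)}+R\big)$$
*for a random variable $R\ge0$ with $\mathbb ER^2\le4n$.*

*Proof.* For $n<2a$ take $R=0$. Otherwise let $\lambda_u\le a$ be the expected load of bin $u$. The probability that this bin receives exactly two balls is at least $e^{-2a}(\lambda_u^2-a^2/n)/2$. Hence
$$(\mathbb EY)^2\le n\sum_u\lambda_u^2\le2e^{2a}n(\mathbb EY_2+1).$$
We have $\operatorname{Var}Y\le n$. Removing a ball changes $Y_2$ only if its bin holds exactly two balls, so Efron–Stein gives $\operatorname{Var}Y_2\le2\mathbb EY_2$. Therefore $R'=|\sqrt{Y_2+1}-\sqrt{\mathbb EY_2+1}|$ satisfies $\mathbb ER'^2\le2$. Take $R=\sqrt n\,R'+|Y-\mathbb EY|/(2e^a)$. ∎

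## A2 PROOFS FOR THE MAIN PAPER

### A2.1 Preparations for Theorems 1 and 2

We may assume $\delta\ge1/n$, since otherwise $\varepsilon>1$. In each proof we discard at most ten events of probability at most $\delta/10$ each. One of them is the failure of (1). We work on the remaining event and assume $\varepsilon\le1$.

Let $S$ be a uniformly random subset of $V$ and $U=V\setminus S$. We write $\mathbb E_S$ for the expectation over $S$ given $(\Gamma_0,V)$. Unconditionally, each node independently carries one of the *labels* "in $S$", "in $U$" or "hidden". Define
$$D'(S)=\{w\in U:\ w\in D(S\cup\{w\})\}.$$
For each $w$, the map $S\mapsto S\cup\{w\}$ is a bijection from the subsets without $w$ to those with $w$. Hence
$$\mathbb E_S|D'(S)|=\mathbb E_S|D(S)|=:K.$$
Given $(\Gamma_0,V)$, the score $\kappa$ is an average of $k$ independent variables in $[0,1]$ with mean $K/n$. By Chebyshev's inequality, $\Pr(\kappa<K/(2n))\le4n/(kK)$. So we may assume $K/n\le2\kappa+40/(k\delta)$, and then
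$$K+|M|+e(H)+1\le C\varepsilon n.\tag{2}$$

We call a random variable $R$ a *fluctuation* if $\mathbb ER^2\le Cn$. By the inequalities of Jensen and Markov, with probability at least $1-\delta/10$,
$$\mathbb E_S|R|\le C\sqrt{n/\delta}\le Cn\sqrt\varepsilon.\tag{3}$$

If $H$ and $G$ differ on a pair that is marginally independent, then this pair is counted by $e(H)$. Thus
$$\operatorname{SHD}(H,G)\le e(H)+\sum_{x\in\Delta(H,G)}\nu_x.\tag{4}$$
By (1), it suffices to bound $|\Delta(H,G)|$, at the cost of one logarithmic factor.

Let $A=\operatorname{past}(S)$. Let $\mathcal F$ be the σ-field generated by the labels and the history of $S$. Whether the past of $S$ equals a given set depends only on $S$ and on the edges with heads in that set. So, given $\mathcal F$, the backbone edges with heads outside $A$ are independent and have their original probabilities.

**Lemma 3 (two errors at one node).** *Let $w,w'\in U\setminus D'(S)$ be distinct children of $u\in S$ in $\Gamma$. Suppose that $H_{S\cup\{w\}}$ opposes $u\to w$ and that $H_{S\cup\{w'\}}$ opposes $u\to w'$. If $w$ and $w'$ are $d$-separated by a set $Z$ with $u\in Z\subseteq S\cap(\operatorname{pa}(w)\cup\operatorname{pa}(w'))$, then $w\in M$.*

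*Proof.* As $w\notin D'(S)$, the graph $L(H,S\cup\{w\})$ opposes $u\to w$. So $H$ has a trek from $w$ to $u$ with an arrowhead at $u$ and with interior outside $S$. The same holds for $w'$. Together, the two treks form a walk whose only collider is $u\in Z$ and whose non-colliders avoid $Z$. Hence $H$ gives the wrong truth value to the local statement $w\perp\!\!\!\perp w'\mid Z$. ∎

### A2.2 For Theorem 1

Fix an integer $t\ge1$ and call $x$ *small* if $\nu_x\le t$. Let $W_t$ be the set of nodes $v$ such that $\operatorname{past}(v)\subseteq V$, $|N_2(v)|\le t$, and $H$ opposes some edge into $v$.

**Step 1: $W_t$ is small.** Let $S^*=\{x:\operatorname{past}(x)\subseteq S\}$. Call $u\in S^*$ *light* if it has at most $t$ backbone descendants in $S^*$, counting itself. Both notions are $\mathcal F$-measurable.

Consider a node $w\in U\setminus A$ whose backbone parents all lie in $S^*$. We say that $w$ *accuses* the smallest light node $u$ such that $u\to w$ is in $\Gamma$ and is opposed by $H_{S\cup\{w\}}$, if there is one. Other nodes accuse nobody.

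Given $\mathcal F$, the accusation of $w$ is a function of the backbone edges into $w$. So the accusations are conditionally independent. To accuse $u$, the node $w$ needs a backbone parent among the at most $t$ descendants of $u$ in $S^*$. This has probability at most $td/n$. Lemma 2 therefore applies with $a=td$.

If $w$ and $w'$ accuse the same node, then $Z=\operatorname{pa}(w)\cup\operatorname{pa}(w')$ is contained in $S$. It consists of nodes that precede the later of $w,w'$, so it separates them. By Lemma 3, one of the two lies in $M\cup D'(S)$. Thus $Y_2\le|M|+|D'(S)|$.

Now fix $(\Gamma_0,V)$ and $v\in W_t$. With probability at least $2^{-t}$, the set $S$ contains $\operatorname{past}(v)\setminus\{v\}$ and contains neither $v$ nor any of its backbone descendants. Then $v\in U\setminus A$, and its backbone parents lie in $S^*$. Its parents in $\Gamma$ are light, because their descendants lie in $N_2(v)$. Since $L(H,S\cup\{v\})$ retains the opposing edge of $H$, either $v$ accuses some node or $v\in D'(S)$. Taking expectations and using (2), we get
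$$2^{-t}|W_t|\le K+\mathbb E_SY\le Ce^{td}\big(n\sqrt\varepsilon+\mathbb E_SR_t\big)\tag{5}$$
for a fluctuation $R_t\ge0$.

**Step 2: fully measured regions.** Call $x$ *exposed* if $N_7(x)\subseteq V$. Let $x\in S$ be small and exposed, with $N_7(x)\cap(M\cup W_t)=\emptyset$. We claim that $L(H,S)$ and $G_S$ have the same edges at $x$.

First, every edge of $H$ at a node $y\in N_4(x)$ is an edge of $\Gamma$. Indeed, let $z$ be adjacent to $y$ in $H$. Then $z\in N_6(x)$, so the pasts of $y$ and $z$ are measured. If $y$ and $z$ were non-adjacent in $\Gamma$, the parents of the later one would separate them. This statement is local, so $y$ would lie in $M$. Hence they are adjacent in $\Gamma$. The head $v$ of their edge lies in $N_5(x)$, so $|N_2(v)|\le t$. As $v\notin W_t$, the graph $H$ does not oppose this edge.

Second, $H$ contains every edge $u\to v$ of $\Gamma$ that has an endpoint in $N_2(x)$. The ancestors of $\{u,v\}$ in $\Gamma$ lie in $N_4(x)$. By the first part, the subgraph of $H$ on the $H$-ancestors of $\{u,v\}$ is thus a subgraph of $\Gamma$. If $H$ lacked $u\to v$, then the $H$-parents of $v$ would separate $u$ from $v$ in $H$. This statement is local and false, so $u$ would lie in $M$.

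So $H$ and $\Gamma$ have the same edges at every node of $N_2(x)$. By induction on the length, they have the same treks from $x$. This proves the claim.

Let $E(S)$ be the set of small nodes in $\Delta(H_S,G_S)$, and let $E'(S)$ be the set of exposed nodes in $E(S)$. A given node lies in $N_7(x)$ for at most $t$ small nodes $x$, since all such $x$ lie in $N_{14}$ of any one of them. The claim therefore gives
$$|E'(S)|\le|D(S)|+t|M|+t|W_t|.\tag{6}$$

**Step 3: a run cannot tell hidden from held-out variables.** The set $E(S)$ is a function of $(\Gamma_0,S)$. Given $(\Gamma_0,S)$, the nodes outside $S$ are measured independently, each with probability $(q/2)/(1-q/2)\ge q/2$. So each $x\in E(S)$ is exposed with probability at least $(q/2)^t$. The events for $x$ and $x'$ are independent unless $x'\in N_{14}(x)$, so the conditional variance of $|E'(S)|$ is at most $tn$. Hence, for a fluctuation $R_t'\ge0$,
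$$|E(S)|\le(2/q)^t\big(|E'(S)|+\sqrt t\,R_t'\big).\tag{7}$$

**Step 4: back to the full output.** Let $x\in\Delta(H,G)\setminus M$ be small. With probability at least $2^{-t}$, the set $S$ contains $V\cap N_2(x)$. Then all treks from $x$ in $H$ or $G$ stay in $S$, so projecting to $S$ does not change the edges at $x$ in either graph. Hence $x\in D(S)\cup E(S)$. With (1), this yields
$$|\Delta(H,G)|\le|M|+Cne^{-ct}+2^t\big(K+\mathbb E_S|E(S)|\big).\tag{8}$$

Apply (3) to $R_t$ and $R_t'$ with $2^{-t}\delta$ in place of $\delta$. Then the bounds hold for all $t$ simultaneously, with an extra factor $2^{t/2}$. Combining (2) and (5)–(8), we find a constant $C_1$ such that
$$|\Delta(H,G)|\le Cn\big(e^{-ct}+e^{C_1t}\sqrt\varepsilon\big)\qquad\text{for all integers }t\ge1.$$
The choice $t=\lceil\log(e/\varepsilon)/(2c+2C_1)\rceil$ gives $|\Delta(H,G)|\le Cn\varepsilon^\beta$ with $\beta=c/(2c+2C_1)$. By (4) and (1), the theorem holds for every $\alpha\in(0,\beta)$. ∎

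### A2.3 For Theorem 2

Now $\Gamma=\Gamma_0$. We write $a\lesssim b$ for $a\le Cb\log^C(e/\varepsilon)$. We repeatedly use the following consequence of (1). If $b\ge\varepsilon n$ and a set $B$, which may depend on $S$, satisfies $\mathbb E_S|B|\lesssim b$, then $\mathbb E_S\sum_{x\in B}\nu_x^2\lesssim b$.

Call $u\in V$ *regular* if $u\notin\mathrm{Cyc}$ and $N_2(u)\cap M=\emptyset$. By Lemma 1 and Markov's inequality, we may assume $|\mathrm{Cyc}|\le C/\delta\le C\varepsilon n$. So the number of irregular nodes is $\lesssim\varepsilon n$.

**Lemma 4 (treks follow the tree).** *Let $u$ be regular, and consider the tree that $\Gamma$ induces on $N_5(u)$.*

1. *If $x\in N_2(u)$ is adjacent to $y$ in $H$, then the tree path from $x$ to $y$ is a trek without measured interior nodes. In particular, $G$ has exactly one edge between $x$ and $y$.*
2. *Let $a,b$ be measured nodes such that $b$ directly follows $a$ on the tree path from $u$ to $v$. Then every trek of $H$ from $u$ to $v$ contains a step from $a$ to $b$.*
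3. *If $u\to v$ is in $\Gamma$ and $u,v\in S$, then $L(H,S)$ opposes this edge iff $H$ does.*

*Proof.* 1. As $x\notin M$, there is a trek of $\Gamma$ from $x$ to $y$. It lies in $N_4(u)$, so it is the tree path. Suppose it has a measured interior node $z$. A $d$-connecting path given $z$ consists of ancestors of $\{x,y,z\}$, so it lies in the tree. The only candidate is blocked by $z$. Thus the local statement $x\perp\!\!\!\perp y\mid z$ is true, which contradicts $x\notin M$.

2. The trek stays in $N_2(u)$. Deleting the edge between $a$ and $b$ splits the tree, and some step $x,y$ of the trek leads from the side of $a$ to the side of $b$. The tree path from $x$ to $y$ contains $a$ and $b$. By part 1, $x=a$ and $y=b$.

3. By part 2, every trek of $H$ from $u$ to $v$ is a single edge. ∎

Let $W$ be the set of edges of $\Gamma$ within $V$ that $H$ opposes. Let $W_0\subseteq W$ consist of those whose head is a sink of $\Gamma$.

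**Step 1: edges into sinks.** Let $Q$ be the set of sinks of $\Gamma$ in $U$. It is determined by the labels and the edges with tails in $U$. Condition on the labels and on all edge indicators except those from $S$ to $Q$. The remaining indicators are independent and have their original probabilities.

Let $w\in Q$ accuse its smallest parent $u\in S$ such that $H_{S\cup\{w\}}$ opposes $u\to w$, if there is one. The past of $S\cup\{w\}$ contains no other node of $Q$, so the accusations are conditionally independent. Lemma 2 applies with $a=d$.

Two children of a node $u\notin\mathrm{Cyc}$ are $d$-separated by $\{u\}$, because their ancestors lie in the tree around $u$. By Lemma 3, $Y_2\le|\mathrm{Cyc}|+|M|+|D'(S)|$.

For an edge $u\to v$ in $W_0$, we have $u\in S$ and $v\notin S$ with probability $1/4$. Then $v$ accuses some node or lies in $D'(S)$. By (2) and (3), the edges in $W_0$ thus have at most $4(\mathbb E_SY+K)\le Cn\sqrt\varepsilon$ different heads. Hence $|W_0|\lesssim n\sqrt\varepsilon$.

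**Step 2: from sinks to all edges.** Let $I_{xw}$ indicate the edge $x\to w$. Let $\sigma_w$ indicate that $w$ is a sink, and put $s_w=\mathbb E\sigma_w=\prod_{y>w}(1-p_{wy})\ge e^{-2d}$.

The *greedy path* from $v$ repeatedly moves to the smallest child until it reaches a sink $z$. For $w>v$, let $h_v(w)$ be the last node of this path that is smaller than $w$. Define
$$I_v(w)=I_{h_v(w),w},\qquad p_v(w)=p_{h_v(w),w},\qquad\rho_v(w)=\prod_{v<y\le w}(1-p_v(y))^{-1},$$
with $\rho_v(v)=1$. Then $1\le\rho_v(w)\le e^{2d}$, and $I_v(w)=1$ iff $w$ is on the greedy path. The quantities $h_v(w)$, $p_v(w)$ and $\rho_v(w)$ depend only on edges between nodes smaller than $w$.

By telescoping, $\sum_{w>v}\rho_v(w)p_v(w)=\rho_v(n)-1$. Moreover, $\rho_v(n)=\rho_v(z)/s_z$, and $z$ is the only sink on the greedy path. Distinguishing the cases $z\ne v$ and $z=v$, we obtain the identity
$$\sum_{w>v}\rho_v(w)\Big(\frac{\sigma_w}{s_w}I_v(w)-p_v(w)\Big)=1-\frac{\sigma_v}{s_v}.\tag{9}$$

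We now restrict this sum to sinks that the run on $S$ cannot see. Put
$$\tau_w=\frac{\sigma_w}{s_w}\big(2\cdot\mathbf 1\{w\in U\}+\mathbf 1\{w\notin V\}\big),\qquad\Psi_v=\sum_{w>v}\rho_v(w)\big(\tau_wI_v(w)-p_v(w)\big).$$
Then $|\Psi_v|\le C$ and $\mathbb E_S\tau_w=\sigma_w/s_w$. The variable $\Psi_v$ involves only labels of nodes after $v$. So (9) gives
$$|W|-e^{2d}|W_0|\le\sum_{(u\to v)\in W}\Big(1-\frac{\sigma_v}{s_v}\Big)=4\,\mathbb E_S\sum_{\substack{(u\to v)\in W\\u,v\in S}}\Psi_v .$$

Let $a_v$ be the number of edges $u\to v$ within $S$ that $H_S$ opposes. By Lemma 4(3), such an edge is opposed by $H_S$ iff it lies in $W$, unless $u$ is irregular or lies in $D(S)$. The expected number of exceptional edges is $\lesssim\varepsilon n$. Therefore
$$|W|\lesssim|W_0|+\varepsilon n+\mathbb E_S\Big|\sum_va_v\Psi_v\Big|.\tag{10}$$

We show that $\sum_va_v\Psi_v$ is a fluctuation. Write $\Psi_v=\Psi_v'+\Psi_v''$, where
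$$\Psi_v'=\sum_{w>v}\rho_v(w)p_v(w)(\tau_w-1),\qquad\Psi_v''=\sum_{w>v}\rho_v(w)\tau_w\big(I_v(w)-p_v(w)\big).$$

For the first part, reveal the label and the outgoing edges of each node in increasing order. The variable $\tau_w$ has mean $1$ and is independent of everything revealed before $w$. So $\Psi'_v$ is a sum of martingale differences bounded by $C/n$, and Azuma's inequality gives $\|\Psi_v'\|_4\le Cn^{-1/2}$. As $a_v\le\nu_v$, we get
$$\Big\|\sum_va_v\Psi_v'\Big\|_2\le\sum_v\|\nu_v\|_4\|\Psi_v'\|_4\le C\sqrt n .$$

For the second part, note that $\tau_w=0$ for $w\in A$, because a sink outside $S$ is not an ancestor of $S$. Thus $\sum_va_v\Psi''_v=\sum_w\tau_wm_w$, where
$$m_w=\mathbf 1\{w\notin A\}\sum_{x<w}b_{xw}(I_{xw}-p_{xw}),\qquad b_{xw}=\sum_{v<w}a_v\rho_v(w)\mathbf 1\{h_v(w)=x\}.$$
Only ancestors $v$ of $x$ contribute to $b_{xw}$, so $0\le b_{xw}\le C\nu_x^2$. The $a_v$ are $\mathcal F$-measurable. So, given $\mathcal F$, the coefficient $b_{xw}$ depends only on edges with heads before $w$. Hence
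$$\mathbb Em_w^2\le\sum_{x<w}p_{xw}\,\mathbb Eb_{xw}^2\le C.$$

For $w<y$ outside $A$, condition on $\mathcal F$ and on all edge indicators except those with head $y$. This fixes $m_w$, $\tau_y$ and all $b_{xy}$. It also makes $\tau_w$ a fixed bounded multiple of $1-I_{wy}$. The conditional expectation of $(1-I_{wy})m_y$ is $-b_{wy}p_{wy}(1-p_{wy})$. Therefore, for all $w<y$,
$$|\mathbb E[\tau_wm_w\tau_ym_y]|\le\frac Cn\,\mathbb E\big[|m_w|\nu_w^2\big]\le\frac Cn .$$
Summing over all pairs shows $\mathbb E(\sum_w\tau_wm_w)^2\le Cn$. By (3), (10) and Step 1, we conclude that $|W|\lesssim n\sqrt\varepsilon$.

**Step 3: edges through hidden variables.** Let $u,v\in S$ with $u\notin\mathrm{Cyc}$ be joined by a trek of $\Gamma$ whose interior avoids $S$. This trek is unique. Call $(u,v)$ a *wrong pair* in either of two cases.

- (I) The trek is directed from $u$ to $v$, and $H_S$ contains $v\to u$ or $u\leftrightarrow v$. The *witness* is the first edge of the trek.
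- (II) The trek has its source in the interior, and $H_S$ contains $u\to v$. The *witness* is the edge that leaves the source towards $u$.

Let $J$ be the number of wrong pairs, and let $J'$ be the number of those whose witness has both endpoints in $V$. The wrong pairs are determined by $(\Gamma,S)$. Given $(\Gamma,S)$, each of them is counted by $J'$ with probability at least $(q/2)^2$. These events are independent for disjoint witnesses, and a node $x$ belongs to the witness of at most $\nu_x^2$ pairs. So the conditional variance of $J'$ is at most $\sum_x\nu_x^4$. Hence $J\le(2/q)^2(J'+R)$ for a fluctuation $R$.

Suppose that $(u,v)$ is counted by $J'$ and that $u$ is regular and not in $D(S)$. Then the offending edge of $H_S$ also lies in $L(H,S)$, so it comes from a trek of $H$ from $u$ to $v$. By Lemma 4(2), this trek has a step across the witness. In case (I) this is its first step, which has an arrowhead at $u$. In case (II) the trek is directed from $u$ to $v$, so this step points into the source. In both cases the witness lies in $W$.

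It follows that $J'\le\sum\nu_x^2$, where the sum is over the tails of edges in $W$, the irregular nodes and the nodes of $D(S)$. Thus $\mathbb E_SJ\lesssim n\sqrt\varepsilon$.

Call an edge of $H$ *false* if it is not in $G$, and consider a false edge with regular endpoints. By Lemma 4(1), either $G$ contains $u\to v$ and the false edge has an arrowhead at $u$, or $G$ contains $u\leftrightarrow v$ and the false edge is $u\to v$, after naming the endpoints suitably. With probability $1/4$ both endpoints lie in $S$. Then $(u,v)$ is a wrong pair or $u\in D(S)$. So there are $\lesssim n\sqrt\varepsilon$ such edges.

An endpoint of any other false edge is irregular or lies in $N_2$ of an irregular node. Hence the set $F$ of endpoints of false edges satisfies $|F|\lesssim n\sqrt\varepsilon$.

**Step 4: missing edges.** Let $x$ be regular with $N_3(x)\cap F=\emptyset$, and let $x$ be adjacent to $y$ in $G$. The tree path from $x$ to $y$ then has no measured interior node, and $G$ has exactly one edge between them. We show that $H$ contains this edge.

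The $G$-ancestors of $\{x,y\}$ lie in $N_3(x)$ and carry no false edges. So all $H$-ancestors of $\{x,y\}$ are $G$-ancestors. Let $Z$ be the set of these $H$-ancestors other than $x$ and $y$. The statement $x\perp\!\!\!\perp y\mid Z$ is local and false. As $x\notin M$, there is an $m$-connecting path in $H$. Its interior nodes lie in $Z$, so they are colliders.

Suppose this path has a first interior node $z$. The edge from $x$ into $z$ is not false, so $\Gamma$ has a trek from $x$ with an arrowhead at $z$. Continue it by a directed path of $\Gamma$ from $z$ to $x$ or $y$. The result is a non-backtracking walk in the tree around $x$, and hence a path. It cannot end in $x$. It cannot end in $y$ either, since $z$ is measured. So the $m$-connecting path is a single edge, and this edge is not false.

Thus $\Delta(H,G)$ is contained in the union of $N_3(F)$ and the irregular nodes. It has size $\lesssim n\sqrt\varepsilon$, and (4) completes the proof. ∎

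### A2.4 For Theorem 3

Let each variable have two components. The first follows a linear Gaussian model with generic coefficients. The second is a constant that encodes the history of the variable, which its mechanism computes from the constants of its parents. Assumptions 2 and 3 hold, and $\mathbf X_T$ reveals the history of $T$.

Call the last $\lfloor tn\rfloor$ nodes *late*. A late node is *special* if it has exactly one parent and this parent is a root that is not late. A root is *crowded* if it has at least two special children in $\Gamma$.

Obtain $\Gamma_T$ from the history of $T$ by reversing $u\to w$ whenever $w$ is the only special child of $u$ in $\operatorname{past}(T)$. The algorithm returns $H_T=L(\Gamma_T,T)$.

*Misfit.* The reversed edges are disjoint and satisfy $\operatorname{pa}(w)=\operatorname{pa}(u)\cup\{u\}$. Reversing such an edge gives a Markov equivalent DAG (Chickering, 1995, Lemma 1). Hence $\mu=0$.

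*Incompatibility.* An $H$-ancestor of $T$ outside $\operatorname{past}(T)$ is a special node whose edge was reversed. It has only one neighbour among the $H$-ancestors of $T$, so it lies on no trek between nodes of $T$. Thus $L(H,T)$ is the projection of the subgraph of $H$ on $\operatorname{past}(T)$.

This subgraph and $\Gamma_T$ are both Markov equivalent to the history of $T$, and they differ only in edges at crowded roots. So every node of $D(T)$ is joined to a crowded root by a trek in one of them, and hence lies in $N_2$ of that root. The expected number of crowded roots is at most $n(tn)^2(d/n)^2=d^2t^2n$. Markov's inequality and (1) with $\epsilon=t^2$ give $\kappa\le Ct^2\log(e/t)$ with probability at least $0.8$.

*Error.* The SHD is the number of special nodes whose parent is not crowded. Each node that is not late is independently a root with probability at least $e^{-2d}$. Given $r$ such roots, each late node is independently special with probability at least $r(d/n)e^{-2d}$. So there are at least $2ctn$ special nodes with probability tending to one. The expected number of special nodes with a crowded parent is at most $d^2t^2n$. For small $t$ and large $n$, we obtain $\operatorname{SHD}(H,G)\ge ctn$ with probability at least $0.8$. ∎

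### A2.5 For Theorem 4 and Corollary 1

Let $B=\Delta(H,G)$, so that $|B|\le2\eta n$. We claim that $M\subseteq N_{10}(B)$.

Suppose that $H$ and $G$ disagree on a local statement $x\perp\!\!\!\perp y\mid Z$. One of them has an $m$-connecting walk from $x$ to $y$ that is not a walk of the other. Consider the part of this walk before the first edge that the graphs do not share. It is a walk in $G$ that ends in $B$, and its colliders lie in $Z\subseteq N_2(x)\cup N_2(y)$.

If one of these colliders lies in $N_2(y)$, then the first such collider lies in $N_4(x)$, and so $y\in N_6(x)$. In any case, all of them lie in $N_8(x)$. The partial walk thus ends in $N_{10}(x)$, which proves the claim.

Likewise, $H$ and $G$ have the same treks from every node outside $N_2(B)$. Hence $D(S_i)\subseteq N_2(B)\cup\Delta(H_{S_i},G_{S_i})$. Finally, $e(H)\le\operatorname{SHD}(H,G)$. If $\eta=0$, this gives $\kappa=\mu=0$. Otherwise Theorem 4 follows from (1) with $\epsilon=\eta$.

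For the corollary, Theorem 4 shows that the smallest value of $\kappa+\mu$ on the list tends to zero in probability. Apply Theorem 1 to every algorithm on the list with $\delta=(1/k+1/n)^{1/2}$, and take a union bound. The defect of the selected algorithm tends to zero in probability, and hence so does its error. ∎
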